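# Imaginary Gaussians and the Exact Minimax Regret of Bandit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit agent that cannot trust its model must guard against every environment. We determine what this costs. With $K\ge2$ actions, rewards in $[0,1]$, and an environment that may respond to past actions, the minimax pseudo-regret over $T\ge K$ timesteps is $\frac12h_K\sqrt T+O(K\ln(2T/K))$, where $h_K$ is the largest zero of the $K$th Hermite polynomial. The optimal agent is designed by treating its estimation errors as Gaussian. This leads to a nonlinear differential equation, which we solve explicitly. When the agent is instead compared with the best action in hindsight, the minimax regret is $(1+o(1))\sqrt{KT\ln K/2}$ as $K$ and $T/(K\ln K)$ grow. This is $\sqrt K$ times the full-information value, and it confirms a conjecture of Audibert and Bubeck.

## 1 Introduction

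In 1814, Gauss asked where a function should be evaluated in order to integrate it most accurately, and found that the best points are the zeros of a polynomial. For integration against the Gaussian distribution, the $K$ best points are the zeros of the Hermite polynomial
$$\mathrm{He}_K(z)=\mathbb E\big[(z+\mathrm iZ)^K\big],\qquad Z\sim\mathcal N(0,1).$$
We show that the largest of these points, $h_K$, measures the difficulty of learning in a bandit with $K$ actions.

Our starting point is the work of Liu et al. (2022) on *Gaussian imagination*, the practice of designing an agent as though its environment were Gaussian. They bound the regret of such agents in Bernoulli bandits and leave two questions open. One is whether the practice must lose anything relative to the optimal rate $\sqrt{KT}$. The other is whether its success is connected to the central limit theorem. Behind both lies a more basic question. How much regret must an agent accept if its model may be wrong in every respect, and can a Gaussian calculation attain that amount? The setting for this question is the nonstochastic bandit of Auer et al. (2002).

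We answer it for every $K$. The minimax pseudo-regret is $\frac12h_K\sqrt T$, up to an additive term that is logarithmic in $T$. The leading constant is $1/2$ for two actions, $\sqrt3/2$ for three, and asymptotically $\sqrt K$. It is attained by an explicit agent derived from a Gaussian approximation. We also identify the measure of uncertainty that gives the exact worst-case Bayesian regret of Thompson sampling.

To our knowledge, the leading constant was not previously known for any $K\ge2$. Auer et al. (2002) proved a lower bound of $\sqrt{KT}/20$, and Audibert and Bubeck (2010) matched its order. Lattimore and Szepesvári (2019) and Zimmert and Lattimore (2019) reduced the leading term of the upper bound to $\sqrt{2KT}$. With full information, exact constants have been found for two, three and four actions (Cover, 1965; Abbasi-Yadkori et al., 2017; Bayraktar et al., 2020), and the value for many actions is asymptotically $\sqrt{T\ln K/2}$ (Cesa-Bianchi et al., 1997). Differential equations have been applied to bandit feedback by Kobzar and Kohn (2022), for a symmetric two-armed Bernoulli bandit, and by Bayraktar et al. (2023).

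Our second result concerns regret against the best action in hindsight. Here the standard upper bounds are of order $\sqrt{KT\ln K}$ (Auer et al., 2002; Neu, 2015). Audibert and Bubeck (2010) conjectured that the logarithm cannot be removed; see also Bubeck and Cesa-Bianchi (2012, Section 3.4). We prove this and find the leading constant. We do the same for regret at confidence level $1-\delta$, where Gerchinovitz and Lattimore (2016) gave a lower bound of order $\sqrt{KT\ln(1/\delta)}$.

Our lower bounds use environments that respond to the agent's past actions. We do not determine the constants for reward sequences fixed in advance, or for Bernoulli bandits. We do show that Bernoulli bandits are strictly easier when $K$ is large.

The analysis borrows from several sources. The polynomials we use are the matching polynomials of Heilmann and Lieb (1972), and we use Godsil's (1981) representation of their zeros by a tree. Tracking the largest zero of an expected polynomial is familiar from Marcus et al. (2015). Steering a posterior martingale, in duality with a Gaussian limit, goes back to repeated games with incomplete information (Mertens and Zamir, 1976; De Meyer, 1996). The new observation is that the largest zero of a matching polynomial solves the limiting equation of the bandit problem.

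## 2 Bandit Environments

This section defines environments and regret. It also records a bound for Bernoulli bandits, for later comparison.

### 2.1 Formulation

Let $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. At each time $t=0,\dots,T-1$, the environment produces a reward vector $R_{t+1}\in[0,1]^K$. The agent selects an action $A_t$ and observes only $R_{t+1,A_t}$.

A policy draws $A_t$, with fresh randomness, from a distribution determined by the history $H_t=(A_0,R_{1,A_0},\dots,A_{t-1},R_{t,A_{t-1}})$. The environment may base $R_{t+1}$ on earlier actions and rewards and on private randomness, but not on $A_t$. A *Bernoulli bandit* is the special case in which $R_{t,a}\sim\mathrm{Bernoulli}(\theta_a)$ independently.

The proofs use the centered rewards $X_{t,a}=2R_{t,a}-1\in[-1,1]$.

### 2.2 Regret

The regret relative to action $a$ is
$$\mathrm{Regret}_a=\sum_{t=0}^{T-1}(R_{t+1,a}-R_{t+1,A_t})=\frac12\sum_{t=0}^{T-1}(X_{t+1,a}-X_{t+1,A_t}).$$
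The *minimax pseudo-regret* and the *minimax hindsight regret* are
$$\mathcal R_*(T)=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \max_a\mathbb E[\mathrm{Regret}_a],\qquad \mathcal R^{\max}_*(T)=\inf_{\text{policy}}\ \sup_{\text{environment}}\ \mathbb E\big[\max_a\mathrm{Regret}_a\big].$$
We also write $\mathcal R_*^{\delta}(T)$ for the infimum of those $q$ for which some policy ensures $\mathbb P(\max_a\mathrm{Regret}_a>q)\le\delta$ in every environment.

### 2.3 A Regret Bound for Bernoulli Bandits

Consider an agent that imagines independent $\mathcal N(\mu_0,\sigma^2)$ mean rewards and $\mathcal N(0,\sigma^2)$ noise. It always selects an action with the largest imagined posterior mean.

**Theorem 1.** *If $\mu_0=1+\sqrt{T/(8K)}$, then in every Bernoulli bandit this agent satisfies $\max_a\mathbb E[\mathrm{Regret}_a]\le\sqrt{KT/2}+K$.*

The proof is in Appendix B. This theorem is only a baseline. The order $\sqrt{KT}$ is already known for a truncated form of Gaussian Thompson sampling (Jin et al., 2021), and similar exploration bonuses appear in Simchi-Levi et al. (2022). What matters here is the constant $1/\sqrt2$.

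## 3 Imaginary Gaussians

This section constructs the agent and states the main results.

### 3.1 Formulation

We begin with a heuristic, which serves only to motivate the definitions. Suppose the agent selects $A\sim p$ and adds $X_A/p_A$ to entry $A$ of a vector $x$ of estimated cumulative rewards. For rewards equal to $\pm1$, this increment has second-moment matrix $\mathrm{diag}(1/p_a)$.

Let $\Phi_\tau(x)$ be a potential with $\tau$ timesteps remaining, and imagine that $x$ moves by small Gaussian increments. The first-order change in the potential equals the agent's expected reward if $p=\nabla\Phi_\tau(x)$. The second-order change is offset by the shrinking horizon if
$$\partial_\tau\Phi=\frac12\sum_{a\in\mathcal A}\frac{\partial_a^2\Phi}{\partial_a\Phi},\qquad \Phi_0(x)=\max_ax_a.\tag{1}$$

This equation is solved by a Gaussian perturbation that is literally imaginary. For $\tau>0$, $x\in\mathbb R^K$ and $S\subseteq\mathcal A$, define the real monic polynomial
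$$f_S(z)=\mathbb E\prod_{a\in S}\big(z-x_a+\mathrm i\sqrt\tau\,Z\big),\qquad Z\sim\mathcal N(0,1).$$
Let $\Phi_\tau(x)$ be the largest zero of $f_{\mathcal A}$. In particular, $\Phi_\tau(0)=h_K\sqrt\tau$. We use the abbreviations
$$\Phi=\Phi_\tau(x),\qquad p_a=\partial_a\Phi,\qquad \epsilon_a=\frac{\Phi-x_a}{\tau},\qquad \kappa_a=\frac{\partial_a^2\Phi}{2p_a^2}.$$

**Lemma 1.**

1. *Each $f_S$ has $|S|$ distinct real zeros, and those of $f_{S\setminus a}$ strictly interlace them for each $a\in S$. Hence $\Phi$ is smooth in $(\tau,x)$ and exceeds every zero of $f_S$ for $S\ne\mathcal A$. In particular, $\Phi>\max_ax_a$.*
2. *The vector $p$ is a probability vector with positive entries, given by $p_a=f_{\mathcal A\setminus a}(\Phi)/\sum_bf_{\mathcal A\setminus b}(\Phi)$.*
3. *$\Phi$ solves (1). That is, $\partial_\tau\Phi=\sum_ap_a\kappa_a$.*
4. *Fix $a$, and let $d_1,\dots,d_{K-1}>0$ be the distances from $\Phi$ to the zeros of $f_{\mathcal A\setminus a}$. Then*
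$$\epsilon_a=\sum_j\frac1{d_j},\qquad \frac1{p_a}=1+\tau\sum_j\frac1{d_j^2},\qquad \kappa_a=p_a\tau\sum_j\frac1{d_j^3}\le\epsilon_a.$$

The proof is in Appendix A. We will also use the classical facts
$$\sqrt{K-1}\le h_K\le2\sqrt K,\qquad h_K/\sqrt K\to2.$$
They hold because $h_K$ is the top eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{K-1}$.

### 3.2 A Measure of Uncertainty

The dual of $\Phi$ plays the part that entropy plays in the analysis of Russo and Van Roy (2016).

Fix an action $a$. Let $\mathcal T_a$ be the tree whose vertices are the sequences of distinct actions that begin with $a$. Each sequence is joined to its extensions by one action. The *label* $\ell(u)$ of a vertex $u$ is its last entry. The root is the only vertex with label $a$.

For a distribution $\nu$ on the vertices and a distribution $q$ on $\mathcal A$, let
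$$U(\nu)=2\sum_{\text{edges }uv}\sqrt{\nu_u\nu_v},\qquad V(q)=\max\{U(\nu):\text{the label has law $q$ under }\nu\}.$$

**Lemma 2.** *The function $V$ is concave, is upper semicontinuous, and does not depend on the root $a$. Moreover:*

1. *$\Phi_\tau(x)=\max_q\{\langle q,x\rangle+\sqrt\tau\,V(q)\}$, and the unique maximizer is $p=\nabla\Phi_\tau(x)$. For each $\tau$, every probability vector with positive entries arises from some $x$.*
2. *$0\le V\le h_K$, and $V=h_K$ at the uniform distribution.*
3. *$\sum_ap_a\kappa_a=V(p)/(2\sqrt\tau)$ and $\sum_ap_a\epsilon_a^2\le h_K^2/\tau$.*

The proof is in Appendix A. The tree is used only in the analysis.

### 3.3 Main Theorems

The **Hermite agent** starts from $x=0$. At time $t$, it sets $\tau=\tau_t:=T-t-1+10K$ and selects $A_t\sim p=\nabla\Phi_\tau(x)$. It then adds to $x$ the vector $\hat r$ given by
$$\hat r_a=\begin{cases}\mathbf 1\{A_t=a\}\,X_{t+1,a}/p_a&\text{if }\epsilon_a\le1/5,\\ 1&\text{if }\epsilon_a>1/5.\end{cases}\tag{2}$$
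The second case treats actions that are far behind, for which the Gaussian approximation fails. By the recursion (5) below, a timestep requires $O(K^3)$ arithmetic operations and the computation of one zero of a polynomial.

**Theorem 2.** *For all $T\ge K\ge2$,*
$$\Big|\mathcal R_*(T)-\tfrac12h_K\sqrt T\Big|\le300\,K\ln\frac{2T}K.$$
*The Hermite agent attains the upper bound.*

Thus $\mathcal R_*(T)=(1+o(1))\frac12h_K\sqrt T$ whenever $T/K\to\infty$. If also $K\to\infty$, then $\mathcal R_*(T)=(1+o(1))\sqrt{KT}$. By Theorem 1, Bernoulli bandits are easier in this limit by a factor of at least $\sqrt2$. This differs from the full-information problem with many actions, in which independent Bernoulli rewards are asymptotically the worst case.

Hindsight regret is of a larger order.

**Theorem 3.** *If $K\to\infty$ and $T/(K\ln K)\to\infty$, then*
$$\mathcal R_*^{\max}(T)=(1+o(1))\sqrt{\tfrac12KT\ln K}.$$
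*If $\delta\in(0,1/2]$ may vary with $K$, and $K\to\infty$ and $T/(K\ln(K/\delta))\to\infty$, then*
$$\mathcal R_*^{\delta}(T)=(1+o(1))\sqrt{\tfrac12KT\ln(K/\delta)}.$$

The conditions on $T$ say exactly that these expressions are $o(T)$. The proof uses a different agent and is given in Appendix C.

## 4 Examples

### 4.1 Few Actions

For $K=2$ we have $f_{\mathcal A}(z)=(z-x_1)(z-x_2)-\tau$, so
$$p_1=\frac12+\frac{x_1-x_2}{2\sqrt{(x_1-x_2)^2+4\tau}},\qquad V(p)=2\sqrt{p_1p_2}.$$
The minimax pseudo-regret is $\frac12\sqrt T+O(\ln T)$. Cover's value with full information is asymptotically $\sqrt{T/(2\pi)}\approx0.399\sqrt T$.

For $K=3,4,5$, the leading constants in Theorem 2 are $\frac12\sqrt3$, $\frac12\sqrt{3+\sqrt6}$ and $\frac12\sqrt{5+\sqrt{10}}$.

### 4.2 Thompson Sampling

Suppose that rewards are binary and that the environment privately draws a target action $A_*$ before the interaction. An example is the optimal action of a Bernoulli bandit drawn from a prior. A Thompson sampling agent with correct beliefs selects $A_t$ from $p_t=\mathbb P(A_*\in\cdot\mid H_t)$.

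**Theorem 4.** *Let $T\ge K$. Thompson sampling satisfies*
$$\mathbb E[\mathrm{Regret}_{A_*}]\le\tfrac12V(p_0)\sqrt T+300K\ln(2T/K).$$
*For every $p_0$ with positive entries, there is an environment with $A_*\sim p_0$ in which every policy satisfies*
$$\mathbb E[\mathrm{Regret}_{A_*}]\ge\tfrac12V(p_0)\sqrt T-300K\ln(2T/K).$$

Russo and Van Roy (2016) bound the regret of Thompson sampling using Shannon entropy, and Lattimore and Szepesvári (2019) use Tsallis entropy. Theorem 4 shows that $V$ gives the exact leading term for this class of environments. Both parts are proved in Section 5.

## 5 Proof of Theorem 2

The proof has two parts, which we state as theorems. Write $h=h_K$.

**Theorem 5.** *In every environment, and for every action $a$, the Hermite agent satisfies*
$$2\,\mathbb E[\mathrm{Regret}_a]\le h\sqrt{T+10K}+131h^2\sum_{\tau=10K}^{T+10K-1}\frac1\tau.$$

**Theorem 6.** *Let $T\ge K$, and let $p_0$ have positive entries. There is an environment with binary rewards and a target $A_*\sim p_0$ in which every policy satisfies*
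$$2\,\mathbb E[\mathrm{Regret}_{A_*}]\ge V(p_0)\sqrt T-h\sqrt K-20h^2\sum_{\tau=K}^{T-1}\frac1\tau.$$

For $T\ge K$, both sums are at most $\ln(2T/K)$. Since $h^2\le4K$, Theorem 5 gives the upper bound of Theorem 2, and Theorem 6 gives the second part of Theorem 4.

For the lower bound of Theorem 2, take $p_0$ uniform, so that $V(p_0)=h$. Conditioning on $A_*=a$ defines an environment for each $a$. In at least one of these, $\mathbb E[\mathrm{Regret}_a]$ is no smaller than the average over $a$.

### 5.1 Bounding the Agent's Regret

The next lemma bounds the error of the Gaussian approximation over one timestep.

**Lemma 3.** *Let $\tau\ge20$, $x\in\mathbb R^K$ and $r\in[-1,1]^K$. Let $A\sim p=\nabla\Phi_\tau(x)$, and define $\hat r$ by (2), with $A$ and $r$ in place of $A_t$ and $X_{t+1}$. Then $\mathbb E[\hat r_a]\ge r_a$ for every $a$, and*
$$\mathbb E[\Phi_\tau(x+\hat r)]\le\langle p,x+r\rangle+\sqrt{\tau+1}\,V(p)+\frac{131h^2}\tau.$$

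*Proof.* The first claim is immediate. Let $B=\{b:\epsilon_b>1/5\}$. We apply the update in two stages.

*The selected action.* If $A\in B$, put $x'=x$. If $A=a\notin B$, obtain $x'$ by adding $r_a/p_a$ to $x_a$, and let $\zeta=\Phi_\tau(x')-\Phi_\tau(x)$.

The zeros of $f_{\mathcal A\setminus a}$ do not depend on $x_a$. So the first identity in Lemma 1(4), applied at $x$ and at $x'$, gives $r_a=G(\zeta)$, where
$$G(y)=p_a\Big[y+\tau\sum_j\Big(\frac1{d_j}-\frac1{d_j+y}\Big)\Big]=y-p_a\tau\sum_j\frac{y^2}{d_j^3\,(1+y/d_j)},\qquad y>-\min_jd_j.$$
The first expression shows that $G$ is increasing. The second shows that $\zeta\ge r_a\ge-1$.

Let $y=r_a+\kappa_a(1+5\epsilon_a)$. Since $\kappa_a\le\epsilon_a\le1/5$, we have $y\in[-1,1+2\epsilon_a]$. Since $1/d_j\le\epsilon_a$,
$$\frac{y^2}{1+y/d_j}\le\max\Big\{\frac1{1-\epsilon_a},\ (1+2\epsilon_a)^2\Big\}\le1+5\epsilon_a.$$
Hence $G(y)\ge r_a$, and so $\zeta\le y\le r_a+\kappa_a+5\epsilon_a^2$.

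By Lemma 2(3), $\sum_{b\in B}p_b\le25h^2/\tau$. Averaging over $A$ and using Lemma 2(3) again gives
$$\mathbb E[\Phi_\tau(x')]\le\Phi_\tau(x)+\langle p,r\rangle+\frac{V(p)}{2\sqrt\tau}+\frac{30h^2}\tau.$$

*The actions in $B$.* We have $x+\hat r=x'+\mathbf 1_B$. On the segment from $x'$ to this point, the potential is at least $\Phi_\tau(x)-1$. It therefore exceeds each coordinate in $B$ by at least $\tau/5-2\ge\tau/10$.

Lemma 2(3), applied at each point of the segment, bounds the derivative of $\Phi_\tau$ in the direction $\mathbf 1_B$ by $100h^2/\tau$. This stage thus adds at most $100h^2/\tau$.

Finally, $\Phi_\tau(x)=\langle p,x\rangle+\sqrt\tau\,V(p)$ and $\sqrt\tau+\frac1{2\sqrt\tau}\le\sqrt{\tau+1}+\frac1\tau$. Since $V(p)\le h\le h^2$, the lemma follows. ∎

*Proof of Theorem 5.* Let $x_t$ be the agent's vector at time $t$. Condition on the past and on $X_{t+1}$. Lemmas 3 and 2(1) give
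$$\mathbb E[\Phi_{\tau_t}(x_{t+1})]\le\mathbb E[\Phi_{\tau_t+1}(x_t)]+\mathbb E[X_{t+1,A_t}]+\frac{131h^2}{\tau_t}.$$
These inequalities telescope. The initial potential is $h\sqrt{T+10K}$. The final potential exceeds $x_{T,a}$, whose expectation is at least $\sum_t\mathbb E[X_{t+1,a}]$. ∎

*Proof of the first part of Theorem 4.* We pass from the potential to the posterior in the manner of Zimmert and Lattimore (2019). Condition on $H_t$, and let $\tau=\tau_t$.

Suppose first that $p_t$ has positive entries. Choose $x$ with $\nabla\Phi_\tau(x)=p_t$, and define $\hat r$ by (2). By Lemma 2(1),
$$\Phi_\tau(x+\hat r)\ge\langle p_{t+1},x+\hat r\rangle+\sqrt\tau\,V(p_{t+1}).$$
The vector $\hat r$ is determined by $H_{t+1}$, and $A_t$ is independent of $(A_*,X_{t+1})$. So the first term on the right has expectation
$$\langle p_t,x\rangle+\mathbb E[\hat r_{A_*}]\ge\langle p_t,x\rangle+\mathbb E[X_{t+1,A_*}].$$
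Lemma 3 now yields
$$\mathbb E[X_{t+1,A_*}-X_{t+1,A_t}]+\sqrt\tau\,\mathbb E[V(p_{t+1})]\le\sqrt{\tau+1}\,V(p_t)+\frac{131h^2}\tau.\tag{3}$$

Inequality (3) involves only the joint law of $(A_*,X_{t+1})$, which is a distribution on a finite set. If $p_t$ has zero entries, mix that law with the uniform law and let the mixing weight vanish. Upper semicontinuity of $V$ controls the right side, while concavity and nonnegativity control the left side. So (3) holds in general, and summing it over $t$ proves the claim. ∎

### 5.2 Constructing a Least Favorable Environment

The idea is to make each action cost at least as much reward as the information it reveals is worth. The next lemma, proved in Appendix A, specifies what each action reveals.

**Lemma 4.** *Fix $\tau$, $x$ and an action $a$. There are a distribution $\nu$ on $\mathcal T_a$, with label law $p$ and $U(\nu)=V(p)$, and numbers $s_u\in[-2\epsilon_a,2\epsilon_a]$, such that*
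$$\sum_u\nu_us_u=0,\qquad s_{\mathrm{root}}=2\kappa_a,\qquad \sqrt\tau\sum_{\text{edges }uv}\sqrt{\nu_u\nu_v}\,(s_u-s_v)^2=4\kappa_a.$$

Information will be measured by Hellinger affinity. For unit-variance Gaussians with means $m$ and $m'$, the affinity is $e^{-(m-m')^2/8}$. Binary rewards behave almost identically. Let $P_m$ be the law on $\{-1,1\}$ with mean $m$. For $|m|,|m'|\le\rho<1$,
$$\sum_{y=\pm1}\sqrt{P_m(y)P_{m'}(y)}=\cos\frac{\arcsin m-\arcsin m'}2\ge1-\frac{(m-m')^2}{8(1-\rho^2)}.\tag{4}$$

*Proof of Theorem 6.*

*Construction.* Draw $A_*\sim p_0$. In the last $K$ timesteps, let all centered rewards be independent fair signs. These timesteps contribute zero expected regret.

At an earlier time $t$, put $\tau=T-t-1\ge K$, and let $p=p_t$ be the posterior of $A_*$ given $H_t$. The agent's action probabilities cancel in Bayes' rule, so $p_t$ is the same function of $H_t$ under every policy. Its entries stay positive because all the means below lie in $(-1,1)$.

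Choose $x$ with $\nabla\Phi_\tau(x)=p$. For each action $a$, take $\nu^a$ and $s^a$ from Lemma 4. If $\epsilon_a\le1/20$, set
$$c_a=\kappa_a(1+\epsilon_a),\qquad m^a_u=s^a_u-c_a,$$
so that $|m^a_u|\le4\epsilon_a\le1/5$. Otherwise set $c_a=0$ and $m^a_u=0$.

Independently for each $a$, the environment draws a vertex $u_a$ from $\nu^a$ conditioned on having label $A_*$. It then draws $X_{t+1,a}\in\{-1,1\}$ with mean $m^a_{u_a}$.

Now condition on $H_t$ and on $A_t=a$. Then $A_*\sim p$ and $u_a\sim\nu^a$.

*Regret.* The agent's expected centered reward is $-c_a$. If $A_*=b$, then $u_b$ is the root of $\mathcal T_b$. Using $\kappa_b\le\epsilon_b$ and Lemma 2(3), we obtain
$$\mathbb E[X_{t+1,A_*}]=\sum_{b:\,\epsilon_b\le1/20}p_b\kappa_b(1-\epsilon_b)\ge\sum_bp_b\kappa_b(1-20\epsilon_b)\ge\frac{V(p)}{2\sqrt\tau}-\frac{20h^2}\tau.$$

*Information.* Let $\nu^+$ be the posterior of $u_a$ after $X_{t+1,a}$ is observed. Its label law is $p_{t+1}$, so $V(p_{t+1})\ge U(\nu^+)$. By Bayes' rule,
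$$\mathbb E[U(\nu^+)]=2\sum_{\text{edges }uv}\sqrt{\nu^a_u\nu^a_v}\ \sum_{y=\pm1}\sqrt{P_{m^a_u}(y)P_{m^a_v}(y)}.$$
If $\epsilon_a\le1/20$, then $(1-16\epsilon_a^2)^{-1}\le1+\epsilon_a$. So (4) and Lemma 4 give
$$\sqrt\tau\,\mathbb E[V(p_{t+1})]\ge\sqrt\tau\,V(p)-c_a.$$
This also holds if $\epsilon_a>1/20$, because then $p_{t+1}=p$.

*Combining the two.* The terms $c_a$ cancel. Since $\sqrt\tau+\frac1{2\sqrt\tau}\ge\sqrt{\tau+1}$, whichever action is selected,
$$\mathbb E\big[X_{t+1,A_*}-X_{t+1,A_t}+\sqrt\tau\,V(p_{t+1})\big]\ge\sqrt{\tau+1}\,V(p_t)-\frac{20h^2}\tau.$$
Take expectations and sum over $t=0,\dots,T-K-1$. The terminal term is at most $h\sqrt K$, which proves the theorem. ∎

## 6 Conclusion

For bounded rewards generated by an arbitrary responsive environment, a design based on a Gaussian approximation loses nothing at leading order. The approximation can be solved for every number of actions, and its value is the largest Gauss–Hermite node. Comparison with the best action in hindsight costs a further factor of $\sqrt{\ln K/2}$ when $K$ is large. The exact constants for reward sequences fixed in advance, and for Bernoulli bandits, are not settled here.

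## Appendix A Properties of the Potential

### A.1 The Largest Zero: Proof of Lemma 1

Gaussian integration by parts and the product rule give, for $a\in S$,
$$f_S=(z-x_a)f_{S\setminus a}-\tau f'_{S\setminus a},\qquad f_S'=\sum_{b\in S}f_{S\setminus b},\qquad \partial_af_S=-f_{S\setminus a},\qquad \partial_\tau f_S=-\tfrac12f_S''.\tag{5}$$

*Part 1.* We use induction on $|S|$, starting from $f_\emptyset=1$. If $f_{S\setminus a}$ has distinct real zeros $\mu_j$, then
$$\frac{f_S(z)}{f_{S\setminus a}(z)}=z-x_a-\tau\sum_j\frac1{z-\mu_j}.\tag{6}$$
The $\mu_j$ divide the line into $|S|$ intervals. On each one, the right side increases from $-\infty$ to $\infty$, so each contains exactly one zero of $f_S$. Simple zeros depend smoothly on the coefficients. The remaining claims follow by repeated interlacing and from $f_{\{a\}}=z-x_a$.

*Part 2.* Write $f=f_{\mathcal A}$, and evaluate all polynomials at $\Phi$. Implicit differentiation gives $p_a=f_{\mathcal A\setminus a}/f'$. The numerators are positive by Part 1, and they sum to $f'$ by (5).

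*Part 3.* Implicit differentiation also gives $\partial_\tau\Phi=f''/(2f')$. The polynomial $f_{\mathcal A\setminus a}$ does not involve $x_a$, so
$$\partial_a\ln p_a=\frac{p_af'_{\mathcal A\setminus a}}{f_{\mathcal A\setminus a}}-\frac{p_af''-f'_{\mathcal A\setminus a}}{f'}=\frac{2f'_{\mathcal A\setminus a}-p_af''}{f'}.$$
Summing over $a$ gives $(2f''-f'')/f'=2\partial_\tau\Phi$, which is the equation in (1). As $\tau\to0$, the zeros of $f$ tend to the $x_a$, which gives the terminal condition.

*Part 4.* By (6),
$$x_a=\Phi-\tau\sum_j\frac1{\Phi-\mu_j},$$
which is the first identity. The $\mu_j$ do not depend on $x_a$, so differentiating once and twice in $x_a$ gives the other two. Finally, $1/d_j\le\epsilon_a$ and $p_a\tau\sum_jd_j^{-2}\le1$, so $\kappa_a\le\epsilon_a$. ∎

### A.2 The Tree: Proof of Lemma 2

Fix a root $a$. Let $J$ be the adjacency matrix of $\mathcal T_a$, and let $M=\mathrm{diag}(x_{\ell(u)})+\sqrt\tau\,J$. For a vertex $u$ at depth $k(u)$, let $S(u)$ be the set of actions absent from $u$. Define a unit vector $\psi$ by
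$$\psi_u\ \propto\ \tau^{k(u)/2}f_{S(u)}(\Phi).\tag{7}$$
Its entries are positive by Lemma 1.

Apply the first two identities of (5) with $S=S(u)\cup\{\ell(u)\}$. At the root, use $f_{\mathcal A}(\Phi)=0$. This gives
$$(\Phi-x_{\ell(u)})\,\psi_u=\sqrt\tau\,(J\psi)_u,\tag{8}$$
that is, $M\psi=\Phi\psi$. For any vector $w$, write $\psi w$ for the entrywise product. Expanding with (8) gives
$$\langle\psi w,(\Phi I-M)\,\psi w\rangle=\sqrt\tau\sum_{\text{edges }uv}\psi_u\psi_v(w_u-w_v)^2\ge0.\tag{9}$$
So $\Phi$ is the largest eigenvalue of $M$.

Writing a nonnegative unit vector as $\sqrt\nu$, the Rayleigh principle gives
$$\Phi_\tau(x)=\max_\nu\Big\{\sum_u\nu_ux_{\ell(u)}+\sqrt\tau\,U(\nu)\Big\}=\max_q\{\langle q,x\rangle+\sqrt\tau\,V(q)\}.$$
The function $U$ is concave and continuous on a compact convex set, so $V$ is concave and upper semicontinuous. Convex duality then gives $V(q)=\inf_x\{\Phi_1(x)-\langle q,x\rangle\}$, which does not involve the root.

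*Part 1.* Any maximizing $q$ is a subgradient of the differentiable function $\Phi_\tau$, and hence equals $p$. In particular, $\nu_u=\psi_u^2$ has label law $p$ and satisfies $U(\nu)=V(p)$. If $q$ has positive entries, then $\sqrt\tau\,V$ has a supergradient $-x$ at $q$, and $q$ is the maximizer for that $x$.

*Part 2.* Take $x=0$. Then $\max V=\Phi_1(0)=h_K$, and the maximizer is uniform by symmetry.

*Part 3.* The function $\tau'\mapsto\Phi_{\tau'}(x)-\langle p,x\rangle-\sqrt{\tau'}\,V(p)$ is nonnegative and vanishes at $\tau$. So $\partial_\tau\Phi=V(p)/(2\sqrt\tau)$, and Lemma 1(3) gives the first claim.

The matrix $J$ is symmetric with nonnegative entries, so its norm is its largest eigenvalue, $\Phi_1(0)=h_K$. Squaring (8) and summing over vertices gives
$$\tau^2\sum_bp_b\epsilon_b^2=\tau\|J\psi\|^2\le\tau h_K^2.\qquad∎$$

### A.3 The Signals: Proof of Lemma 4

Take $\psi$ from (7), and let $\nu_u=\psi_u^2$. Vary $x_a$ alone, and parametrize this variation by $z=\Phi$. A dot denotes $d/dz$, so $\dot x_a=1/p_a$. Set $s_u=2\dot\psi_u/\psi_u$.

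No set $S(u)$ contains $a$. So (7) gives
$$s_u=2\Big(g_u-\sum_v\nu_vg_v\Big),\qquad g_u=\frac{f'_{S(u)}(\Phi)}{f_{S(u)}(\Phi)},$$
and in particular $\sum_u\nu_us_u=0$.

The number $g_u$ is the sum of the reciprocal distances from $\Phi$ to the zeros of $f_{S(u)}$. By interlacing, this sum decreases when an action is removed from the set. Hence $0\le g_u\le g_{\mathrm{root}}=\epsilon_a$, and $|s_u|\le2\epsilon_a$.

Since $\nu_{\mathrm{root}}=p_a$, we have $s_{\mathrm{root}}=\dot p_a/p_a=\partial_a^2\Phi/p_a^2=2\kappa_a$.

Finally, differentiating $(zI-M)\psi=0$ gives
$$(zI-M)\dot\psi=-\psi+\frac{\psi_{\mathrm{root}}}{p_a}\mathbf 1_{\mathrm{root}}.$$
Take the inner product with $\dot\psi$, which is orthogonal to $\psi$. The right side becomes $s_{\mathrm{root}}/2=\kappa_a$. Evaluating the left side by (9), with $w=s/2$, gives the last identity. ∎

## Appendix B Bernoulli Bandits: Proof of Theorem 1

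Let $c=\mu_0-1$. Let $N_{t,a}$ be the number of selections of $a$ before time $t$, and let $S_{t,a}$ be their total reward. The imagined posterior mean is
$$\mu_{t,a}=\frac{\mu_0+S_{t,a}}{1+N_{t,a}}.$$
Fix an optimal action $*$, and let $D=\max_{t<T}(\theta_*-\mu_{t,*})_+$.

If $D>y>0$, then $(\theta_*-y)N_{t,*}-S_{t,*}>c$ for some $t$. By Hoeffding's lemma, $\exp\big(8y[(\theta_*-y)N_{t,*}-S_{t,*}]\big)$ is a supermartingale. Ville's inequality gives $\mathbb P(D>y)\le e^{-8cy}$, so $\mathbb E[D]\le1/(8c)$.

When an action is selected for the last time, its posterior mean is at least $\theta_*-D$. Therefore $S_{T,a}\ge N_{T,a}(\theta_*-D)-\mu_0$ for every $a$. Summing over actions bounds the expected regret by
$$\frac{T}{8c}+K(1+c)=\sqrt{KT/2}+K.\qquad∎$$

## Appendix C Hindsight Regret: Proof of Theorem 3

Let $L=\ln(K/\delta)$, and take $\delta=1/2$ for the statement about expectations. Write
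$$G_a=\sum_tX_{t+1,a},\qquad W=\sum_tX_{t+1,A_t},$$
so that $2\,\mathrm{Regret}_a=G_a-W$. We show that the critical value of $\max_aG_a-W$ is $(1+o(1))\sqrt{2KTL}$.

### C.1 Upper Bound

We combine the potential of Audibert and Bubeck (2010) with optimistic reward estimates, an idea of Auer et al. (2002). The bias is set to the amount that Gaussian errors would require.

*The agent.* Let $\beta=\sqrt{2L/(KT)}$. In the stated limit we may assume that $T\beta\ge256$ and $T\ge4$. Define
$$\Psi(x)=\min_{z>\max_ax_a}\Big\{z+\sum_a\frac T{z-x_a}\Big\}.$$
Then $\Psi(0)=2\sqrt{KT}$ and $\Psi(x)\ge\max_ax_a$. At the minimizer, the numbers $p_a=T/(z-x_a)^2$ sum to one.

The agent starts from $x=0$ and selects $A\sim p$. Write $r=X_{t+1}$, and put
$$\gamma_a=\beta/p_a,\qquad b_a=\coth\gamma_a-1/\gamma_a,\qquad B=\{a:\gamma_a\ge4\}.$$
The agent adds to $x$ the vector
$$\tilde r_a=\begin{cases}b_a+\mathbf 1\{A=a\}\,(r_a-b_a+\gamma_a/2)/p_a&\text{if }a\notin B,\\1&\text{if }a\in B.\end{cases}$$

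The product formula for $\sinh$ gives
$$\gamma\coth\gamma-1\le\gamma^2/3,\qquad \ln(\sinh\gamma/\gamma)\le\gamma^2/6.\tag{10}$$
We also have $0<b_a\le\min\{1,\gamma_a/3\}$.

*Optimism.* We claim that, conditionally on the past and on $r$,
$$\mathbb E\big[e^{\beta(r_a-\tilde r_a)}\big]\le1.\tag{11}$$
This is clear for $a\in B$. Otherwise, drop the subscripts and put $y=r-b$. For $r=\pm1$,
$$1-\gamma y=e^{-\gamma r}\frac{\gamma}{\sinh\gamma},\qquad e^{-\gamma y-\gamma^2/2}=e^{-\gamma r}e^{\gamma\coth\gamma-1-\gamma^2/2}.$$
So (10) gives $e^{-\gamma y-\gamma^2/2}\le1-\gamma y$. By convexity, this holds for all $r\in[-1,1]$. The left side of (11) is therefore
$$e^{\beta y}\big(1-p+pe^{-\gamma y-\gamma^2/2}\big)\le e^{\beta y}(1-\beta y)\le1.$$

Let $D=\max_a(G_a-x_{T,a})$. Iterating (11) gives $\mathbb E[e^{\beta D}]\le K$. Hence
$$\mathbb E[D]\le L/\beta,\qquad \mathbb P\big(D>(L+\ln2)/\beta\big)\le\delta/2.$$

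*Growth of the potential.* We have $|\tilde r_a|\le1$, unless $a=A\notin B$. In that case $|\tilde r_a|\le4/p_a$ and $p_a>\beta/4$. In both cases, $|\tilde r_a|\le\frac12\sqrt{T/p_a}=\frac12(z-x_a)$.

Using the same $z$ to bound $\Psi(x+\tilde r)$ gives
$$\Psi(x+\tilde r)-\Psi(x)\le\sum_a\Big(p_a\tilde r_a+\frac{2p_a^{3/2}\tilde r_a^2}{\sqrt T}\Big)\le r_A+\xi_t,$$
where
$$\xi_t=\sum_{a\in B}p_a+\sum_{a\notin B}p_ab_a+\frac2{\sqrt T}+\mathbf 1\{A\in B\}+\mathbf 1\{A\notin B\}\Big(\frac{\gamma_A}2-b_A+\frac{32}{\sqrt{Tp_A}}\Big).$$
Here $0\le\xi_t\le8$. Since $2p_a\le\beta/2$ on $B$ and $\sum_a\sqrt{p_a}\le\sqrt K$, the conditional mean of $\xi_t$ is at most
$$m=\beta K/2+34\sqrt{K/T}.$$

Telescoping gives
$$\max_aG_a-W\le D+2\sqrt{KT}+\sum_t\xi_t.$$
The expectation of the right side is at most $\sqrt{2KTL}+36\sqrt{KT}$.

For $0<\lambda\le1/8$, the conditional expectation of $e^{\lambda\xi_t}$ is at most $e^{\lambda(1+8\lambda)m}$. So
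$$\sum_t\xi_t\le(1+8\lambda)Tm+L/\lambda$$
except with probability $e^{-L}\le\delta/2$. Taking $\lambda=(L/(KT))^{1/4}\to0$ gives $\max_aG_a-W\le(1+o(1))\sqrt{2KTL}$ with probability at least $1-\delta$. ∎

### C.2 Lower Bound

The environment hides many good actions and withdraws the advantage of any action that is selected too often. The agent therefore gains little, and we show that it leaves some good action intact.

*Construction.* Fix $\eta\in(0,1/100)$. All limits are taken with $\eta$ fixed and are uniform over policies. Let
$$n=\lceil(1+\eta)T/K\rceil,\qquad \Delta=\sqrt{2(1-2\eta)L/n}\to0.$$
Independently for each action, let $\theta_a=\Delta$ with probability $\eta^2$, and $\theta_a=0$ otherwise. Given $\theta$, draw independent signs $Y_{t,a}$ with mean $\theta_a$.

Set $X_{t+1,a}=Y_{t+1,a}$ if $a$ was selected fewer than $n$ times before time $t$. Otherwise let $X_{t+1,a}$ be a fresh fair sign. Call $a$ a *survivor* if it is selected fewer than $n$ times in total. There are at least $K-T/n\ge\eta K/2$ survivors.

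*The agent gains little.* Given $\theta$, the total $W$ is the sum of a martingale with second moment at most $T$ and a drift in $[0,n\sum_a\theta_a]$. The mean of the drift is eventually at most $2\eta^2\Delta T$. The inequalities of Markov and Chebyshev give
$$\mathbb E[W]\le2\eta^2\Delta T,\qquad \mathbb P(W>\eta\Delta T)\le4\eta+o(1).$$

*Many survivors remain plausible.* Let $n_a$ be the smaller of $n$ and the number of selections of $a$. Let $S_a$ be the sum of the centered rewards from its first $n_a$ selections.

Given $\theta_a=0$, the sum $S_a$ is the final value of a martingale, with $\mathbb E[S_a^2]\le n$. So $\mathbb P(S_a<-\sqrt n/\eta)\le2\eta^2$. With probability at least $1-8\eta$, at most $\eta K/4$ actions have $S_a<-\sqrt n/\eta$.

Let $\mathcal G$ be the event that $W\le\eta\Delta T$ and that at least $\eta K/4$ survivors have $S_a\ge-\sqrt n/\eta$. This event is determined by $H_T$, and $\mathbb P(\mathcal G)\ge1-12\eta-o(1)$.

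*Some survivor is good.* The likelihood factorizes over actions, so the $\theta_a$ are independent given $H_T$. The posterior odds of $\theta_a=\Delta$ are $\frac{\eta^2}{1-\eta^2}\Lambda_a$, where
$$\ln\Lambda_a=S_a\operatorname{artanh}\Delta+\frac{n_a}2\ln(1-\Delta^2).$$
If $S_a\ge-\sqrt n/\eta$, then $\ln\Lambda_a\ge-(1-2\eta+o(1))L$. The posterior probability of $\theta_a=\Delta$ is then eventually at least $\frac12\eta^2e^{-(1-\eta)L}$.

Put $\omega=\eta^3e^{\eta L}/8\to\infty$. On $\mathcal G$, the conditional probability that some survivor has $\theta_a=\Delta$ is at least
$$1-e^{-\delta\omega}\ge2\delta(1-e^{-\omega/2}),$$
where the inequality follows from concavity in $\delta\in[0,1/2]$.

A survivor has $G_a=\sum_tY_{t+1,a}$. Eventually $\Delta^2T\ge KL$, so Hoeffding's inequality gives
$$\mathbb P\Big(\sum_tY_{t+1,a}<T\theta_a-\eta\Delta T\text{ for some }a\Big)\le Ke^{-\eta^2KL/2}=o(\delta).$$
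Combining these estimates,
$$\mathbb P\Big(\max_aG_a\ge(1-\eta)\Delta T\ \text{ and }\ W\le\eta\Delta T\Big)\ge2\delta\,(1-12\eta-o(1)).\tag{12}$$

The right side eventually exceeds $\delta$, so $2\mathcal R^\delta_*(T)\ge(1-2\eta)\Delta T$.

For the expectation, take $\delta=1/2$ in (12). The total $G_1$ is a martingale plus a nonnegative drift, so the negative part of $\max_aG_a$ has expectation at most $\sqrt T=o(\Delta T)$. Hence
$$\mathbb E[\max_aG_a-W]\ge(1-14\eta-o(1))\,\Delta T.$$

Finally,
$$\Delta T=(1+o(1))\sqrt{\frac{1-2\eta}{1+\eta}}\ \sqrt{2KTL}.$$
Letting $\eta\to0$ proves both lower bounds. ∎
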